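# Exact Ratios for Online Team Formation and Fractional Packing, and the Price of an Unknown Load

Claude

*Autonomous unpublished manuscript*

**Abstract** Fraigniaud, Halldórsson, Patt-Shamir, Rawitz and Rosén studied two dual online problems. In online packing, knapsack constraints arrive and packed items can only be dropped. In team formation, sets arrive and unmet covering requirements are penalized. Let $\rho$ bound the load of a constraint or, dually, the cost effectiveness of a set. We show that when $\rho$ is known, the competitive ratio of team formation is exactly $2\sqrt\rho-1$. Thus their threshold algorithm is optimal, even among randomized algorithms that may discard sets. For every integer $B\ge1$, we also find the exact ratio when no set supplies more than a $1/B$ fraction of any requirement. The limit of these ratios, $\sqrt{2\rho}-O(1)$, is the exact ratio of fractional online packing with known $\rho$. When $\rho$ is unknown, fractional packing becomes asymptotically harder: ratio $O(\sqrt{\rho\log\rho})$ is achievable, and $o(\sqrt{\rho\log\rho})$ is not. The packing lower bounds apply to randomized integral algorithms for all sufficiently large uniform capacities. The upper bounds extend to integral packing, with a small loss, when capacities exceed matrix entries by a large enough factor, logarithmic in the column sparsity.

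**Keywords** Competitive analysis · Lower bounds · Packing integer programs · Team formation · Primal-dual algorithms

## 1 Introduction

This paper asks how far the bounds of Fraigniaud et al. [7] for two online integer programs can be improved. For a matrix $A\in\mathbb N^{m\times n}$, the programs are

$$\max\{\,b\cdot x \;:\; Ax\le c,\ x\le p,\ x\in\mathbb N^n\,\}, \tag{PIP}$$

$$\min\{\,c\cdot y+p\cdot z \;:\; A^{\mathsf T}y+z\ge b,\ y\in\mathbb N^m,\ z\in\mathbb N^n\,\}. \tag{TF}$$

Their linear relaxations are dual. In both, $b$ and $p$ are given at the outset, and row $i$ of $A$ is revealed at step $i$ together with $c_i$.

In Online Packing Integer Programs (OPIP), item $j$ has benefit $b_j$ and cap $p_j$, and row $i$ is a constraint of capacity $c_i$. The algorithm starts from $x=p$ and must satisfy each new constraint by decreasing variables.

In Online Team Formation (OTF), element $j$ has requirement $b_j$ and a penalty of $p_j$ per missing unit, and row $i$ is a set of cost $c_i$. The algorithm chooses $y_i$ when the set arrives. If *discarding* is allowed, it may later decrease $y_i$, but it may never increase it.

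Both problems are governed by $\rho_{\max}=\max_i\rho(i)$, where $\rho(i)=\sum_j a_{ij}p_j/c_i$ is the *load* of constraint $i$ or the *cost effectiveness* of set $i$.

**Motivation.** OTF models hiring with an outsourcing option. Given $\rho_{\max}$, the deterministic algorithm THRESHOLD of [7] is $(2\sqrt{\rho_{\max}}-1)$-competitive. The lower bounds proved there are about $\sqrt{\rho_{\max}}/2$, and about $\sqrt{\rho_{\max}}/4$ with discarding. They leave open whether randomization or discarding is of any use.

OPIP models multi-packet frames that cross a congested link. The algorithm of [7] is $2C_{\max}\sqrt{\rho_{\max}}$-competitive, where $C_{\max}$ is the largest column sum, and it needs no information about future loads. As noted in [7], no lower bound was available for uniform capacities other than 1. For a link that carries many packets per step, one may hope to remove the factor $C_{\max}$. We show that this is possible if the peak load is known, and impossible otherwise.

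**Contribution and Results.** For $\kappa>0$ and an integer $B\ge1$, let

$$D_B(\kappa)=\frac1B\sum_{\ell=1}^B\left(1-\Big(\frac{B\kappa}{B\kappa+1}\Big)^{\ell}\right),\qquad D_\infty(\kappa)=\int_0^1\big(1-e^{-u/\kappa}\big)\,du .$$

For $\rho>1$ and $B\in\{1,2,\dots,\infty\}$, let

$$\Gamma_B(\rho)=\min_{\kappa>0}\big(\kappa+\rho D_B(\kappa)\big)=\sqrt{2(1+1/B)\rho}-O(1).$$

We obtain three results.

1. *Team formation, known bound $\rho\ge\rho_{\max}$.* On instances with $a_{ij}\le b_j/B$ for all $i,j$, the optimal competitive ratio is exactly $\Gamma_B(\rho)$. On unrestricted instances it is $\Gamma_1(\rho)=2\sqrt\rho-1$. The upper bounds are deterministic and never discard, while the lower bounds allow both randomization and discarding (Corollary 8).

2. *Fractional packing, known bound $\rho\ge\rho_{\max}$.* The optimal ratio is exactly $\Gamma_\infty(\rho)=\lim_{B\to\infty}\Gamma_B(\rho)$ (Theorems 1 and 3).

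3. *Fractional packing, no known bound.* Suppose a single algorithm is $f(\rho)$-competitive whenever $\rho_{\max}\le\rho$, for all $\rho$. Then
$$\limsup_{\rho\to\infty}\frac{f(\rho)}{\sqrt{\rho\ln\rho}}\ \ge\ \sqrt{\frac{\ln 2}{8}} .$$
Every constant larger than twice the right-hand side is achievable (Theorems 2 and 4).

The packing lower bounds hold for randomized integral algorithms, binary matrices and every sufficiently large uniform capacity. The packing algorithms can be made integral at a loss of $(1-\varepsilon)^{-2}$, provided that $c_i\ge 12\varepsilon^{-2}\ln(\Delta/\varepsilon)\,a_{ij}$ for all $i,j$. Here $\varepsilon\le1/2$, and $\Delta$ is the largest number of nonzero entries in a column (Corollary 5).

So for known $\rho$, the two dual problems have the same ratio in the fractional limit. For unknown $\rho$ they separate, since team formation with discarding still has ratio $O(\sqrt\rho)$ (see the remark in Sect. 4.1).

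All three lower bounds use a *pool* that receives a fresh cohort in every round and loses a few members of each older cohort. The algorithm must therefore divide each round's resources among members of all ages.

**Related Work.** Emek et al. [4] introduced OPIP for binary matrices. They proved a lower bound of $\tilde\Omega(C_{\max}\sqrt{\rho_{\max}})$ for unit capacities. The extension to integer matrices and the OTF problem are from [7]. That paper also rules out an $o(\rho_{\max})$ ratio for OTF algorithms that neither know $\rho_{\max}$ nor discard sets.

OTF with discarding is related to streaming set cover. Emek and Rosén [5] found the single-pass trade-off between cost and uncovered fraction up to constant factors. Chakrabarti and Wirth [3] treated multiple passes.

The closest precursor of our covering construction is the tight $1/2$ hardness for streaming submodular maximization of Feldman et al. [6]. From it we take the idea of hiding, in each of many rounds, one optimal set among indistinguishable decoys. Here all sets must also have the same cost effectiveness, and the bound must be tight for every budget and every $B$. The steady inflow of new elements provides this.

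Our algorithms follow the online primal-dual method [2], with prices in the spirit of online $b$-matching [8]. The rounding step is the standard method of sampling with alterations [9].

**Paper Organization.** Section 2 sets the conventions and collects properties of $\Gamma_B$. Section 3 treats packing and Sect. 4 treats team formation. Section 5 lists what remains open.

## 2 Preliminaries

Randomized algorithms face an oblivious adversary. As in [7], the input may end at any step, so a competitive guarantee applies to every prefix. Costs and penalties in OTF may be real numbers. We assume $b_j,c_i,p_j>0$, and we place no restriction on running time.

We write $\mathrm{OPT}$ for the integral optimum and $\mathrm{OPT}^*$ for the common optimum of the two relaxations. Let $P=b\cdot p$ and $t^+=\max\{t,0\}$. Throughout, $X$ is an exponential random variable of mean 1, and $\mathrm{Poi}(\lambda)$ is a Poisson variable of mean $\lambda$.

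Each $D_B$ is non-increasing and extends continuously to $D_B(0)=1$, with derivative $-1$ there. Hence for $\rho>1$ the minimum defining $\Gamma_B(\rho)$ is attained, and allowing $\kappa=0$ does not change it.

**Observation 1**

1. $D_B(\kappa)=\mathbb E[(1-\mathrm{Poi}(B\kappa X)/B)^+]$ *for finite* $B$, *and* $D_\infty(\kappa)=\mathbb E[(1-\kappa X)^+]$.
2. $\Gamma_1(\rho)=2\sqrt\rho-1$, *and* $\Gamma_B(\rho)\to\Gamma_\infty(\rho)$ *as* $B\to\infty$.
3. $D_B(\kappa)\le\frac{1+1/B}{2\kappa}$ *and* $\Gamma_B(\rho)=\sqrt{2(1+1/B)\rho}-O(1)$, *where* $1/\infty=0$.

*Proof* The variable $G=\mathrm{Poi}(B\kappa X)$ counts the arrivals of a Poisson process of rate $B\kappa$ before an independent clock of rate 1 rings. Thus $\Pr[G\ge\ell]=q^\ell$ with $q=B\kappa/(B\kappa+1)$, and $\mathbb E[(B-G)^+]=\sum_{\ell=1}^B(1-q^\ell)$. Similarly, $\mathbb E[(1-\kappa X)^+]=\int_0^1\Pr[\kappa X\le u]\,du$. This proves the first item.

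The function $\kappa+\rho/(\kappa+1)$ is minimized at $\kappa=\sqrt\rho-1$, which gives $\Gamma_1$. Jensen's inequality gives $D_B\ge D_\infty$. Also $D_B\to D_\infty$ pointwise, because $G/B\to\kappa X$ in probability. These two facts imply $\Gamma_B\to\Gamma_\infty$.

For the third item, use $1-q^\ell\le\ell/(B\kappa)$ and $1-e^{-u/\kappa}\le u/\kappa$. For $\kappa\ge1$, both estimates have error $O(\kappa^{-2})$. It follows that the minimizer is $\Theta(\sqrt\rho)$ for large $\rho$, and there the error contributes $O(1)$. □

## 3 Online Packing

A *fractional algorithm* is a deterministic online algorithm that maintains a real, non-increasing vector $0\le x\le p$ satisfying all constraints seen so far. The expected solution of a randomized OPIP algorithm is a fractional algorithm with the same expected benefit. An oblivious adversary can compute this expectation. Lower bounds for fractional algorithms therefore apply to randomized ones.

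We prove upper bounds against $\mathrm{OPT}^*$ and lower bounds against $\mathrm{OPT}$, so the results hold for either benchmark.

### 3.1 Online Algorithms

**The Price Process.** Fix $\kappa>0$ and let $g(u)=1-e^{-u/\kappa}$. The process maintains a vector $y\ge0$, initially zero, and the quantities

$$u_j=\Big(1-\frac1{b_j}\sum_i a_{ij}y_i\Big)^+,\qquad x^\kappa_j=p_j\,g(u_j).$$

When constraint $i$ arrives, $y_i$ is raised continuously from 0 until $\sum_j a_{ij}x_j^\kappa\le c_i$.

This sum is continuous in $(\kappa,y)$. As $y_i$ grows, it decreases strictly until it reaches 0. So the process is well defined and, by induction on $i$, the vector $x^\kappa$ is continuous in $\kappa$. By construction, $x^\kappa$ is feasible and non-increasing over time, and $x^\kappa\le\min\{1,1/\kappa\}\,p$.

**Lemma 2** *At every step,* $\mathrm{OPT}^*\le\kappa\,(b\cdot x^\kappa)+D_\infty(\kappa)P$.

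*Proof* Let $\Phi(u)=\int_0^u g$. Then $\Phi(1)=D_\infty(\kappa)$ and $u-\Phi(u)=\kappa g(u)$.

While $y_i$ grows, the potential $\sum_j p_jb_j\Phi(u_j)$ falls at rate $\sum_j a_{ij}x_j^\kappa\ge c_i$. Hence $c\cdot y\le\sum_j p_jb_j(\Phi(1)-\Phi(u_j))$. With $z_j=b_ju_j$, the pair $(y,z)$ is feasible for the relaxation of (TF). Therefore

$$\mathrm{OPT}^*\le\sum_j p_jb_j\big(\Phi(1)+u_j-\Phi(u_j)\big)=D_\infty(\kappa)P+\kappa\,(b\cdot x^\kappa). \qquad\square$$

**Theorem 1** *For every $\rho>1$ there is a fractional algorithm that is $\Gamma_\infty(\rho)$-competitive on instances with $\rho_{\max}\le\rho$.*

*Proof* Take the minimizing $\kappa$, write $D=D_\infty(\kappa)$, and maintain

$$x=\frac{\kappa\,x^\kappa+\rho D\,(p/\rho)}{\kappa+\rho D}.$$

This is a non-increasing convex combination of two feasible vectors. By Lemma 2, its benefit is at least $\mathrm{OPT}^*/\Gamma_\infty(\rho)$. □

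Without a bound on the load, we mix all values of $\kappa$ that may still become relevant.

**Theorem 2** *For every $\alpha>\sqrt{(\ln2)/2}$ there are a constant $r_0$ and a fractional algorithm, using no knowledge of $\rho_{\max}$, whose ratio is at most $\alpha\sqrt{r\ln r}$, where $r=\max\{\rho_{\max},r_0\}$.*

*Proof* Fix $\beta\in(0,1/2)$. Let $r_0>e$ be large in terms of $\beta$, and put

$$\gamma=\frac1{2\,(\ln(1/\beta)+1/\ln r_0)}<1 .$$

At each step, let $r$ be the maximum of $r_0$ and the loads seen so far. The algorithm maintains

$$x=\frac p{2r}+\gamma\int_{r^\beta}^\infty\frac{x^\kappa}{\kappa\ln\kappa}\,d\kappa .$$

Since $r$ never decreases, $x$ never increases.

The vector $x^\kappa$ uses at most a $\min\{1,r/\kappa\}$ fraction of each cap and of each capacity seen so far. Moreover,

$$\gamma\int_{r^\beta}^\infty\frac{\min\{1,r/\kappa\}}{\kappa\ln\kappa}\,d\kappa\le\gamma\Big(\ln\frac1\beta+\frac1{\ln r}\Big)\le\frac12 .$$

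The term $p/(2r)$ uses at most the other half, so $x$ is feasible.

Let $\theta=\sqrt{\gamma r/\ln r}$. For $r_0$ large enough, $r^\beta\le\theta\le\sqrt r$. We restrict the integral to $[\theta,\sqrt r]$, where $1/\ln\kappa\ge2/\ln r$. We then apply Lemma 2 with $D_\infty(\kappa)\le1/(2\kappa)$:

$$
\begin{aligned}
b\cdot x&\ge\frac P{2r}+\frac{2\gamma}{\ln r}\int_\theta^{\sqrt r}\Big(\frac{\mathrm{OPT}^*}{\kappa^2}-\frac P{2\kappa^3}\Big)d\kappa\\
&\ge\frac P{2r}+\frac{2\gamma}{\ln r}\left(\Big(\frac1\theta-\frac1{\sqrt r}\Big)\mathrm{OPT}^*-\frac P{4\theta^2}\right)\\
&=\sqrt{\frac{4\gamma}{r\ln r}}\,\Big(1-\sqrt{\frac\gamma{\ln r}}\Big)\,\mathrm{OPT}^* .
\end{aligned}
$$

In the last line the two terms containing $P$ cancel. As $\beta\to1/2$ and $r_0\to\infty$, we have $4\gamma\to2/\ln2$, and the last parenthesis tends to 1 uniformly over $r\ge r_0$. □

**Rounding.** For $\varepsilon\in(0,1/2]$, call an instance *$\varepsilon$-wide* if $a_{ij}\le c_i/W$ for all $i,j$, where $W=12\varepsilon^{-2}\ln(\Delta/\varepsilon)$.

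**Lemma 3** *Given $\varepsilon$, any fractional algorithm can be turned into a randomized OPIP algorithm that earns, in expectation, at least $(1-\varepsilon)^2$ times the fractional benefit on $\varepsilon$-wide instances.*

*Proof* Give each of the $p_j$ copies of item $j$ an independent uniform label in $[0,1]$. A copy is *marked* while its label is at most $(1-\varepsilon)x_j/p_j$. When constraint $i$ arrives, update $x$ and drop all unmarked copies. If the marked copies, including those dropped earlier, violate the constraint, then drop every copy that participates in it. The solution is always feasible.

Condition on a given copy being marked at the end, and hence throughout. Consider a constraint containing it, rescaled to capacity $W$. The weight of the other marked copies is a sum of independent $[0,1]$ variables with total mean at most $(1-\varepsilon)W$. A violation requires this sum to exceed $W-1\ge(1-\varepsilon/2)W$. By Bernstein's inequality, this has probability at most $e^{-\varepsilon^2W/12}=\varepsilon/\Delta$. The copy lies in at most $\Delta$ constraints, so it survives with conditional probability at least $1-\varepsilon$. □

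### 3.2 Lower Bounds

A *plain instance of capacity $c$* has a binary matrix, unit benefits, unit caps, and all capacities equal to the integer $c$. In both constructions below, the adversary keeps a pool of items. In each round it presents the constraint $\sum_{j\in\text{pool}}x_j\le c$, observes the response, and removes some items from the pool. We call $x_j$ the *value* of item $j$.

We first show that Theorem 1 is exact.

**Theorem 3** *Let $\rho>1$ and $0<r<\Gamma_\infty(\rho)$. There is a constant $T$ such that, for all sufficiently large $c$, no fractional algorithm is $r$-competitive on the plain instances of capacity $c$ with $\rho_{\max}\le\rho$ and $C_{\max}\le T$.*

*Proof* Since $\rho>1$, there is a $\theta_0$ with $\rho\int_0^{\theta_0}se^{-s}ds=1$. Taking $\kappa=1/\theta_0$ and using Observation 1,

$$\Gamma_\infty(\rho)\le\frac1{\theta_0}+\rho\int_0^{\theta_0}\Big(1-\frac s{\theta_0}\Big)e^{-s}ds=\rho\,(1-e^{-\theta_0}).$$

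Choose $\theta<\theta_0$ with $\rho(1-e^{-\theta})>r$. For an integer $N$, put $h=1/N$, $\ell=\lfloor\theta N\rfloor$ and $\pi_d=h(1-h)^{d-1}$. As $N\to\infty$, the sums $\sum_{d=1}^\ell\pi_d$ and $\sum_{d=1}^\ell hd\,\pi_d$ tend to $1-e^{-\theta}$ and $\int_0^\theta se^{-s}ds$, respectively. We may therefore fix $N$ so that

$$\rho\sum_{d=1}^\ell\pi_d>r\qquad\text{and}\qquad\sum_{d=1}^\ell d\,\pi_d\le\frac N\rho. \tag{1}$$

Let $T>\ell$, and let $Q$ be the largest multiple of $N^T$ with $NQ\le\rho c$. The items form $T$ cohorts of size $Q$, and there are $T$ rounds. Cohort $t$ joins the pool at the start of round $t$. At the end of each round, every cohort loses the $h$ fraction of its pool members that have the smallest values. The pool never has more than $NQ\le\rho c$ items, so $\rho_{\max}\le\rho$.

The items that leave in one round have total value at most $hc$. Those still in the pool at the end have total value at most $c$. Since values never increase, the algorithm earns at most $(T+N)hc$.

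Now consider the items of the first $T-\ell$ cohorts that stay for at most $\ell$ rounds. For $d\le\ell$, each of these cohorts has $Q\pi_d$ items that stay exactly $d$ rounds. A constraint contains such items from at most $d$ cohorts. By (1), it contains at most $Q\sum_{d\le\ell}d\pi_d\le c$ of the items under consideration, so they form a feasible solution. The ratio is thus at least

$$\frac{T-\ell}{T+N}\cdot\frac{NQ}c\cdot\sum_{d=1}^\ell\pi_d .$$

For fixed $T$, we have $NQ/c\to\rho$ as $c\to\infty$. By (1), the ratio exceeds $r$ when first $T$ and then $c$ are large enough. □

We turn to unknown loads. Below, the pool has load at most $L^2$, and the items that leave at age $d$ form a feasible set of density about $1/(dL)$. The adversary may later overload all other items. To be $O(\sqrt{\rho_{\max}})$-competitive in that event, the algorithm must keep the items of age $d$ at average value $\Omega(1/(dL))$. It must do so for all $d\le L$ at once, which takes $\Omega(\log L)$ times the available capacity.

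**Theorem 4** *Let $f$ be a positive function with*
$$\limsup_{\rho\to\infty}f(\rho)/\sqrt{\rho\ln\rho}<\sqrt{(\ln2)/8}.$$
*There is a constant $L$ with the following property. For every $c\ge L^2$ and every fractional algorithm, there are a number $\rho$ and a plain instance of capacity $c$, with $\rho_{\max}\le\rho$ and $C_{\max}\le L+1$, on which the algorithm's ratio exceeds $f(\rho)$.*

*Proof* Choose $0<\alpha<\sqrt{(\ln2)/8}$ such that $f(\rho)\le\alpha\sqrt{\rho\ln\rho}$ for all large $\rho$. Let $L$ be a large integer and let $c\ge L^2$. Suppose some algorithm meets the bound $f$ on all the instances in the statement. All $o(1)$ terms refer to $L\to\infty$ and are uniform in $c$, in the algorithm, and in $d\in\{1,\dots,L\}$.

*The common prefix.* There are $T=L^4$ cohorts of $Lc$ items each, so $n=TLc$. There are $T+L-1$ rounds, and cohort $t$ joins the pool at the start of round $t$. After a cohort's $d$th round, for $d=1,\dots,L$, its $\lfloor c/d\rfloor$ pool members of smallest value leave and are placed in a set $S_d$. After its $L$th round, its remaining members leave as well. At most $L$ cohorts are present at a time, so every load is at most $L^2$.

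A constraint contains members of $S_d$ from at most $d$ cohorts. Hence each $S_d$ is feasible. With $s_d=dL$, its size is

$$|S_d|=T\lfloor c/d\rfloor=(1-o(1))\,n/s_d .$$

Let $v_d$ be the average value of the items of $S_d$, each measured when it leaves the pool.

In its $d$th round, a cohort has at least $Lc-c\sum_{k\le L}1/k=(1-o(1))Lc$ members in the pool. Their average value is at least that of the members about to enter $S_d$. Summing all constraints of the prefix therefore gives $(1-o(1))\,TLc\sum_dv_d\le(T+L)c$, that is,

$$\sum_{d=1}^Lv_d\le\frac{1+o(1)}L. \tag{2}$$

*The continuations.* Fix $d$ and let $\rho_d=\lceil8\alpha^2s_d^2\ln s_d\rceil$. For large $L$ we have $\rho_d\ge L^2$. Also $\rho_d=O(L^4\ln L)=o(n/c)$.

Partition the items outside $S_d$ into at most $\lceil n/(\rho_dc)\rceil$ blocks of size at most $\rho_dc$. Extend the prefix by one constraint of capacity $c$ for each block. The resulting instance has $\rho_{\max}\le\rho_d$, $C_{\max}\le L+1$ and $\mathrm{OPT}\ge|S_d|$. On it, the algorithm earns at most $v_d|S_d|+(1+o(1))\,n/\rho_d$. Its guarantee implies

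$$v_d\ge\frac1{f(\rho_d)}-(1+o(1))\frac{s_d}{\rho_d}.$$

Since $\ln\rho_d=(2+o(1))\ln s_d$, we have $f(\rho_d)\le(1+o(1))\,4\alpha^2s_d\ln s_d$. Consequently,

$$v_d\ge\frac{1-o(1)}{8\alpha^2s_d\ln s_d}. \tag{3}$$

The numbers $v_d$ are determined by the common prefix, so (3) holds for all $d$ simultaneously. Summing,

$$\sum_{d=1}^Lv_d\ge\frac{1-o(1)}{8\alpha^2L}\int_1^L\frac{dt}{t\ln(tL)}=(1-o(1))\frac{\ln2}{8\alpha^2L}.$$

As $8\alpha^2<\ln2$, this contradicts (2) for large $L$. □

In Theorems 3 and 4 the column sums stay bounded as $c$ grows. The instances are therefore $\varepsilon$-wide for large $c$. Together with Theorems 1 and 2 and Lemma 3, this gives the following.

**Corollary 5** *Fix $\varepsilon\in(0,1/2]$, and consider randomized algorithms for $\varepsilon$-wide OPIP instances. If a bound $\rho>1$ on $\rho_{\max}$ is given, the optimal ratio lies between $\Gamma_\infty(\rho)$ and $\Gamma_\infty(\rho)/(1-\varepsilon)^2$. If no bound is given, ratio $O(\sqrt{\rho\log\rho})$ on instances with $\rho_{\max}\le\rho$ is achievable, and ratio $o(\sqrt{\rho\log\rho})$ is not.*

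## 4 Online Team Formation

Call an OTF instance a *$B$-instance* if $a_{ij}\le b_j/B$ for all $i,j$. Replacing $a_{ij}$ by $\min\{a_{ij},b_j\}$ leaves the integral solutions and their costs unchanged, and does not increase $\rho_{\max}$. Every instance may thus be treated as a $1$-instance.

### 4.1 An Online Algorithm

Multiply $b_j$ and column $j$ of $A$ by $B/b_j$, and divide $p_j$ by the same factor. Costs and cost effectiveness are unchanged. Now $b_j=B$ and $a_{ij}\in[0,1]$, and the missing coverage $z_j$ is a real number in $[0,B]$.

Fix $\kappa>0$ and let $q=B\kappa/(B\kappa+1)$. Let $\Phi$ be the continuous function on $(-\infty,B]$ that vanishes on $(-\infty,0]$ and has slope $1-q^\ell$ on $[\ell-1,\ell]$, for $\ell=1,\dots,B$. It is convex.

When set $i$ arrives, the algorithm takes copies of it one at a time, updating $z$ after each, as long as

$$\sum_jp_j\big(\Phi(z_j)-\Phi(z_j-a_{ij})\big)\ge c_i. \tag{4}$$

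Each copy lowers the non-negative potential $\sum_jp_j\Phi(z_j)$ by at least its cost, so the loop ends. For $B=1$ and $\kappa=\sqrt\rho-1$, condition (4) is the test of THRESHOLD applied to single copies.

**Theorem 6** *For $\rho\ge1$, the algorithm is $(\kappa+\rho D_B(\kappa))$-competitive on $B$-instances with $\rho_{\max}\le\rho$.*

*Proof* Write $D=D_B(\kappa)$, so that $\Phi(B)=BD$. The function $g(z)=\Phi(z)-\Phi(z-1)$ is non-decreasing and takes values in $[0,1]$. We have

$$z-\Phi(z)=B\kappa\,g(z)\qquad\text{for }z\in[0,B].$$

Indeed, at an integer $z$ both sides equal $\sum_{\ell=1}^zq^\ell=B\kappa(1-q^z)$, and both are linear between consecutive integers.

Let $z$ be the final vector of missing coverage. The sets taken cost no more than the total drop in potential. So the algorithm pays at most

$$\sum_jp_j\big(\Phi(B)-\Phi(z_j)+z_j\big)=B\sum_jp_j\big(D+\kappa g(z_j)\big). \tag{5}$$

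By convexity, $\Phi(t)-\Phi(t-a)\ge a\,g(t)$ for $a\in[0,1]$. Condition (4) failed at the end of step $i$, and missing coverage only decreased afterwards. Hence $\sum_ja_{ij}p_jg(z_j)\le c_i$ for every $i$. It follows that

$$x_j=p_j\,\frac{D+\kappa g(z_j)}{\kappa+\rho D}$$

satisfies $Ax\le c$ and $0\le x\le p$. By weak duality, $\mathrm{OPT}\ge B\sum_jx_j$. Comparing with (5) completes the proof. □

**Remark.** With discarding, not knowing $\rho_{\max}$ costs at most a constant factor, in contrast to Theorem 4. This follows from the familiar device of running all thresholds in parallel [1, 5].

For $\tau=2,4,8,\dots$, simulate the algorithm with $B=1$ and $\kappa=\tau-1$. Run $\tau$ takes only sets with $\rho(i)\ge\tau$, and spends at most $P/\tau$ on them. Let $r$ be the maximum of 1 and the values $\rho(i)$ seen so far, and hold the sets of all runs with $\tau\ge\sqrt r$. As $r$ grows, runs are only dropped.

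The smallest retained threshold $\tau_0$ lies in $[\sqrt r,2\sqrt r]$. The other retained runs spend at most $P/\tau_0$ in total. Also $P\le r\cdot\mathrm{OPT}$, because $p/r$ is a feasible fractional packing. By Theorem 6, the ratio is at most $\tau_0-1+2r/\tau_0<3\sqrt r$.

### 4.2 A Matching Lower Bound

**The Instances.** Fix $B\ge1$ and $\rho>1$. Let $N\ge2$, $T$ and $M$ be positive integers. Put $h=1/N$ and $\mu=-\ln(1-h)$, and assume that $N$ is large enough that $\rho\mu<1$.

A *cohort* is a copy of $\Omega=[N]^{[T]\times[M]}$. Each element thus carries an array $\omega$, and the entries $\omega_{t,i}$ of a uniformly random element of a cohort are independent and uniform in $[N]$. The *mass* of a set of elements is its size divided by $|\Omega|$. The universe consists of $N+T-1$ cohorts. Every element has requirement $B$ and penalty $\rho/|\Omega|$.

A sequence $\sigma\in[M]^T$ determines an input of $T$ rounds. At the start of round 1, $N$ cohorts join the pool. One further cohort joins at the start of each later round. In round $t$ the sets

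$$S_{t,i}=\{\text{elements of the pool with }\omega_{t,i}=1\},\qquad i=1,\dots,M,$$

arrive. Each costs 1 and gives one unit of coverage to each of its members. At the end of the round, the elements of the *hidden set* $S_{t,\sigma_t}$ leave the pool.

Membership in the pool at round $t$ depends only on an element's cohort and on rows $1,\dots,t-1$ of its array. So each $S_{t,i}$ is exactly an $h$ fraction of the pool. By induction, the pool has mass $N$ in every round, and every set has mass 1 and cost effectiveness exactly $\rho$.

The hidden sets are disjoint and cover all but mass $N-1$. Taking $B$ copies of each shows that

$$\mathrm{OPT}\le B\,(T+\rho N). \tag{6}$$

A solution without hidden sets is expensive, even if it is chosen with full knowledge of the input.

**Lemma 4** *For every $\sigma$, an integral solution that uses no hidden set costs at least $(1-\rho\mu)\,BT\,\Gamma_B(\rho)$.*

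*Proof* Let $y_{t,i}$ be the number of copies of $S_{t,i}$ taken, so $y_{t,\sigma_t}=0$. Put $k_t=\sum_iy_{t,i}$, with $k_t=0$ for $t>T$. Define $\kappa\ge0$ by $\sum_tk_t=B\kappa T$.

Let $\psi(\lambda)=\mathbb E[(B-\mathrm{Poi}(\lambda))^+]$. Since $\psi'(\lambda)=-\Pr[\mathrm{Poi}(\lambda)\le B-1]$, the function $\psi$ is convex, non-increasing and 1-Lipschitz.

For each $s\in[T]$, select one cohort that joins in round $s$, and consider a uniformly random element of it. Its *lifetime* is the least $d\ge1$ such that $\omega_{t,\sigma_t}=1$ for $t=s+d-1$. For rounds beyond $T$, we continue with independent trials of success probability $h$. The lifetime $\Lambda$ is then geometric with parameter $h$, whatever $s$ is. Equivalently, it is distributed as $\lceil X/\mu\rceil$.

The lifetime is independent of the entries $\omega_{t,i}$ with $i\ne\sigma_t$. Given $\Lambda=d$, the element's coverage is therefore

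$$\sum_{t=s}^{\min\{s+d-1,T\}}\ \sum_{i\ne\sigma_t}y_{t,i}\,\xi_{t,i},$$

where the $\xi_{t,i}$ are independent Bernoulli variables of mean $h$. We make two replacements, neither of which increases the expected missing coverage.

First, replace each $\xi$ by a Poisson variable $\eta$ of mean $\mu$. Since $\Pr[\eta\ge1]=h$, the two can be coupled so that $\eta\ge\xi$.

Second, replace each term $y\eta$ with $y\ge1$ by a sum $\eta_1+\dots+\eta_y$ of independent copies of $\eta$. This sum is the average of $y\eta_1,\dots,y\eta_y$. So by Jensen's inequality the replacement does not increase the expectation of a convex function, and $t\mapsto(B-t)^+$ is convex.

After both replacements, the coverage is Poisson. Hence, given $\Lambda=d$, the expected missing coverage is at least $\psi(\mu(k_s+\dots+k_{s+d-1}))$.

For fixed $d$, each $k_t$ appears in this expression for at most $d$ values of $s$. Convexity and monotonicity of $\psi$ give

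$$\frac1T\sum_{s=1}^T\psi\big(\mu(k_s+\dots+k_{s+d-1})\big)\ge\psi(\mu d\,B\kappa).$$

We now average over the lifetime. Using $\mu\lceil X/\mu\rceil\le X+\mu$ and Observation 1,

$$\mathbb E[\psi(\mu\Lambda B\kappa)]\ge\mathbb E[\psi(B\kappa X)]-\mu B\kappa=B\,\big(D_B(\kappa)-\mu\kappa\big).$$

The penalties of a cohort equal $\rho$ times the expected missing coverage of its random element. The solution therefore costs at least

$$B\kappa T+\rho TB\big(D_B(\kappa)-\mu\kappa\big)\ \ge\ (1-\rho\mu)\,BT\,\big(\kappa+\rho D_B(\kappa)\big),$$

and the last factor is at least $\Gamma_B(\rho)$. □

It remains to show that a competitive algorithm rarely holds a hidden set.

**Theorem 7** *Let $B\ge1$ be an integer and let $\rho>1$. No randomized OTF algorithm has ratio below $\Gamma_B(\rho)$ on $B$-instances with $\rho_{\max}=\rho$, even if it knows $\rho$ and may discard sets. This holds for binary matrices, unit costs, sets of equal size, uniform penalties, and all requirements equal to $B$.*

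*Proof* Suppose an algorithm is $r$-competitive on such instances, and choose $\sigma$ uniformly at random. Every nonempty prefix of the input is an instance of the stated kind. Its optimum is at most the sum of all penalties, $P\le B\rho(N+T)$, a bound that does not depend on $M$. Since sets have unit cost, the algorithm holds at most $rP$ sets in expectation at the end of any round.

The input up to the end of round $t$ is independent of $\sigma_t$. So at that time the algorithm holds $S_{t,\sigma_t}$ with probability at most $rP/M$, and it cannot acquire this set later. In expectation, its final solution thus uses at most $TrP/M$ distinct hidden sets.

Deleting all copies of one hidden set increases the penalties by at most $B\rho$. Lemma 4 and (6) now give

$$(1-\rho\mu)\,BT\,\Gamma_B(\rho)-\frac{B\rho\,TrP}M\ \le\ \mathbb E[\text{cost}]\ \le\ rB\,(T+\rho N).$$

Letting $M\to\infty$ and then $T\to\infty$ yields $r\ge(1-\rho\mu)\Gamma_B(\rho)$. Finally, $\mu\to0$ as $N\to\infty$. □

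Theorems 6 and 7 determine the ratio.

**Corollary 8** *Given a bound $\rho>1$ on $\rho_{\max}$, the optimal competitive ratio of OTF is $\Gamma_B(\rho)$ on $B$-instances and $2\sqrt\rho-1$ on unrestricted instances. These values are the same for deterministic and randomized algorithms, with or without discarding.*

## 5 Conclusion

As a function of $\rho_{\max}$, the guarantee of THRESHOLD in [7] admits no improvement. If each set supplies only a small part of each requirement, the ratio improves by a factor that approaches $\sqrt2$ for large $B$ and $\rho$. In the limit $B\to\infty$ it equals the ratio of the dual fractional packing problem. For packing with large capacities, the factor $C_{\max}$ can be removed if the maximum load is known. Otherwise a factor of order $\sqrt{\log\rho_{\max}}$ takes its place.

Our results have three limitations. The leading constant for packing with unknown load is determined only up to a factor of 2. The packing bounds do not address the dependence on $C_{\max}$ at small capacities. Finally, Theorem 7 uses a very large universe with penalties much smaller than the set costs, so it does not give the exact ratio when all costs and penalties equal 1.
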